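# Median-of-Means as an Extremal Lipschitz Estimator and a Nonconvex Route to Every Oracle

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask what nonconvexity can achieve for block M-estimators, which minimise $\sum_b\rho(Z_b-t)$ over $t\in\mathbb R^d$. The answer turns on a null set of data.

In the worst case, nonconvexity does not remove the dependence on dimension. At small contamination levels, no lower semicontinuous loss improves on Huber's by more than an absolute factor. At a fixed contamination level, geometric median-of-means has the optimal order $\sqrt d$ among all locally Lipschitz losses.

Outside a null set, nonconvex losses are universal. Every translation-equivariant, permutation-invariant estimator is reproduced, up to an arbitrarily small perturbation of the good blocks, by all global minimisers of a single smooth loss. This remains true when the corrupted blocks are chosen with knowledge of the loss.

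Consequently, there is a location M-estimator with sub-Gaussian deviations and optimal dimension-free robustness, up to an arbitrarily small additive tolerance, for every finite-variance law with a density. No lower semicontinuous loss achieves this for all laws.

## 1. Introduction

In one dimension, robust mean estimation can be carried out by minimising a sum of losses. Huber's estimator [2], Catoni's estimator [3] and median-of-means (MoM) all have this form. In high dimensions the optimal procedures look different. Tournaments [5], depth maximisers [20] and spectral trimming [17] all examine the sample as a whole. Geometric MoM [4] keeps the additive form, but its guarantees lose a factor that grows with the dimension.

Majumdar [1] proposed that convexity is the obstacle, and that nonconvex block losses lead from MoM towards a trimmed-block oracle. The scalar model of [1] cannot decide this. If a majority of blocks lie in $[\mu-r,\mu+r]$, then so does the median, and no estimator can guarantee error below $r$. We therefore study the question in $\mathbb R^d$, where the gap to the oracle is real. No result of [1] is used.

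The negative results known to us concern particular losses. Lai, Rao and Vempala [6] showed that the geometric median has bias of order $\varepsilon\sqrt d$. Prasad, Balakrishnan and Ravikumar [7] extended this to smooth convex radial losses, and obtained an upper bound for norm truncation that loses a factor $d^{1/4}$. Minsker and Strawn [8] improved the analysis of geometric MoM for certain absolutely continuous laws, obtaining sub-exponential deviations. These results leave open whether some other loss is optimal.

Our first contribution is a worst-case theory without convexity or symmetry (Section 3). Every lower semicontinuous loss misses the oracle by a factor $d^{1/4}$, and this is sharp at small contamination levels. At a fixed level, every locally Lipschitz loss misses it by $\sqrt d$, as geometric MoM does.

Our main contribution is that these barriers disappear outside a null set (Section 4). We replace the origin in the block-$L_p$ objective by a closed set $A$:
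$$
F_{p,A}(t)=\sum_{b=1}^B\operatorname{dist}(Z_b-t,A)^p .
$$
Given any equivariant symmetric estimator $T$, we construct $A$, independently of the data, so that every minimiser equals $T$ evaluated on a dataset with almost the same good blocks. The robustness guarantees of $T$ thus transfer at the same contamination level.

Third, we derive the probabilistic consequences (Section 5). To our knowledge, they give the first location M-estimator with sub-Gaussian deviations or dimension-free contamination error.

Several tools come from elsewhere. Section 3 uses the consistency axiom for scoring rules [9], a score identity familiar from fingerprinting [10], the Alexandrov–Bakelman–Pucci argument [11], and the slicing theorem [12]. Section 4 draws on the thin sets of Erdős and Kakutani [13], the difference-set constructions of Haight and Ruzsa [14], and row–column quorums [15]. Encoding a sample in digits is also known from sum decompositions of symmetric functions [16]. There an arbitrary decoder is applied to the sum, whereas here only minimisation is available and each term sees one residual.

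## 2. Model and classical block estimators

### 2.1 Data, block structure, and contamination model

Observations in $\mathbb R^d$ are divided into $B$ equal blocks with means $Z=(Z_1,\dots,Z_B)$. Blocks of size one are allowed. For a set $G$ of blocks, $\mu_G$ and $\Sigma_G$ denote the mean and covariance of the empirical law of $(Z_b)_{b\in G}$.

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm and $\mathbb B(x,a)$ for a closed ball. The letters $c,C$ denote positive absolute constants. Throughout, $\varepsilon\in(0,1/2)$ and $k=\varepsilon B$ is an integer.

**Assumption 2.1 (Block contamination).** There is a set $G$ of good blocks with $|G|\ge B-k$ and $\Sigma_G\preceq r^2I$. The other blocks are arbitrary.

### 2.2 Block M-estimators

A loss is a function $\rho:\mathbb R^d\to\mathbb R$, and its objective is $F_\rho(t)=\sum_b\rho(Z_b-t)$. Its worst-case error is
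$$
\mathcal E_B(\rho;\varepsilon,r)=\sup\bigl\{|\hat t-\mu_G| : (Z,G)\text{ satisfies Assumption 2.1},\ \hat t\in\arg\min F_\rho\bigr\}.
$$
We set $\mathcal E_B=\infty$ if some such $Z$ has no minimiser.

As in [1], guarantees must hold for every global minimiser. Otherwise the zero loss with a suitable tie-breaking rule would represent any estimator.

### 2.3 Deterministic benchmarks

The *trimmed-block oracle* $T_0$ selects a set $S$ with $|S|\ge B-k$ that minimises $\|\Sigma_S\|$, and returns $\mu_S$, averaging over ties. The following bounds are standard; compare [17], [4] and [7].

**Lemma 2.2.** *Under Assumption 2.1:*

1. *$|T_0-\mu_G|\le 2r\sqrt{\varepsilon/(1-2\varepsilon)}$.*
2. *Geometric MoM, given by $\rho(y)=|y|$, has error at most $2r\sqrt d/(1-2\varepsilon)$.*
3. *If $\varepsilon\sqrt d\le1/25$, Huber's loss with threshold $R=rd^{1/4}/\sqrt\varepsilon$ has error at most $5r\sqrt\varepsilon\,d^{1/4}$.*

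*Proof.* Normalise so that $\mu_G=0$ and $r=1$.

(1) An optimal $S$ has $\|\Sigma_S\|\le1$. By Cauchy–Schwarz, $\mu_{S\cap G}$ is within $\sqrt{k/(B-2k)}$ of both $\mu_S$ and $\mu_G$.

(2) The triangle inequality gives $F_\rho(t)-F_\rho(0)\ge(B-2k)|t|-2\sum_{b\in G}|Z_b|$, and the last sum is at most $B\sqrt d$.

(3) Here $\nabla\rho(y)=y\min(1,R/|y|)$. Let $t=\tau u$ with $|u|=1$ and $\tau=5\sqrt\varepsilon d^{1/4}\le1$. At most a fraction $2d/R^2$ of the good blocks have $|t-Z_b|>R$, and $\langle u,t-Z_b\rangle^2$ has average at most $2$ over $G$. By Cauchy–Schwarz,
$$
|G|^{-1}\langle u,\nabla F_\rho(t)\rangle\ge\tau-2\sqrt d/R-2\varepsilon R>0 .
$$
By convexity, every minimiser lies in $\mathbb B(0,\tau)$. ∎

## 3. Impossibility results for nonconvex block M-estimators

We build hard configurations by concatenating short ones, called *packets*.

**Lemma 3.1 (Pooling).** *Let $Z$ be a concatenation of packets, each of whose objectives is minimised over a set $U\ni0$ at $0$. Suppose that $(Z,G)$ satisfies Assumption 2.1, that $\mathcal E_B(\rho;\varepsilon,r)\le\tau$, and that $\mathbb B(\mu_G,\tau)\subset U$. Then $|\mu_G|\le\tau$.*

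*Proof.* The total objective is minimised over $U$ at $0$, and $U$ contains a global minimiser. Hence $0$ is a global minimiser. ∎

### 3.1 The sharp frontier at small contamination levels

In the next theorem the loss may depend on $B,d,\varepsilon$ and $r$.

**Theorem 3.2.** *Let $d\ge25$ and $\sqrt d/B\le\varepsilon\le d^{-3/2}$. Then, with the infimum taken over all lower semicontinuous losses,*
$$
\tfrac1{32}\,r\sqrt\varepsilon\,d^{1/4}\le\inf_\rho\mathcal E_B(\rho;\varepsilon,r)\le5\,r\sqrt\varepsilon\,d^{1/4}.
$$

*Proof.* The upper bound is Lemma 2.2(3).

**Step 1: Normalisation.** Take $r=1$ and put
$$
N=\Bigl\lfloor\frac1{\varepsilon\sqrt d}\Bigr\rfloor\ge d,\qquad L=\sqrt{d/N}\le1,\qquad\tau=\frac{L}{16\sqrt d}\ge\frac{\sqrt\varepsilon\,d^{1/4}}{16}.
$$
The hypotheses give $Nd\le B$ and $kN\le B$. Suppose, for a contradiction, that $\mathcal E_B\le\tau/2$.

The all-zero configuration shows that $\rho$ has a global minimiser of norm at most $\tau/2$. After translating $\rho$, we may assume that it is minimised at $0$ and that $\mathcal E_B\le\tau$.

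For $z\in\{\pm\frac{NL}2e_j:j\le d\}$, let $t_z$ minimise $(N-1)\rho(-t)+\rho(z-t)$ over $\mathbb B(0,L)$. Let the packet $Y^z$ consist of $N-1$ copies of $-t_z$ and one copy of $z-t_z$. Its objective is minimised over $\mathbb B(-t_z,L)$ at $0$.

**Step 2: Robustness makes $t_z$ small.** Concatenate $k$ copies of $Y^z$ with $B-kN$ zeros, and declare the $k$ blocks at $z-t_z$ bad. Then $\Sigma_G\preceq I$ and $\mu_G=-\theta t_z$, where
$$
1\ge\theta=\frac{k(N-1)}{B-k}\ge\frac1{\sqrt d}-2\varepsilon\ge\frac1{2\sqrt d}.
$$
Since $\tau\le\theta L/8$, the ball $\mathbb B(\mu_G,\tau)$ lies in $\mathbb B(-t_z,L)$. Lemma 3.1 gives $|t_z|\le\tau/\theta\le L/8$.

**Step 3: Small $t_z$ creates bias.** The mean of $Y^z$ is $w_z=z/N-t_z$. By Step 2,
$$
|w_z|\le 5L/8,\qquad \tfrac12|w_z-w_{-z}|\ge 3L/8 .
$$
Choose $z_j=\pm\frac{NL}2e_j$ with independent uniform signs, and put $\bar w=d^{-1}\sum_jw_{z_j}$. Variances add, so some choice of signs gives $|\bar w|\ge3L/(8\sqrt d)=6\tau$. Also $|\bar w|\le L/(2\sqrt d)+L/8\le L/4$.

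Concatenate $\lfloor B/(Nd)\rfloor$ copies of each $Y^{z_j}$, fill the remaining positions with zeros, and declare every block good. The packets occupy at least half the positions, so $3\tau\le|\mu_G|\le L/4$. Bounding the covariance by the second moment,
$$
\Sigma_G\preceq\frac1d\sum_j\Bigl(w_{z_j}w_{z_j}^\top+\frac{z_jz_j^\top}N\Bigr)\preceq\Bigl(\frac{25}{64}+\frac14\Bigr)I\preceq I .
$$
Lemma 3.1 with $U=\mathbb B(0,L/2)$ gives $|\mu_G|\le\tau$, a contradiction. ∎

### 3.2 No loss is dimension-free at a fixed contamination level

We now require one loss to serve a range of scales $r$. It may still depend on $B$.

**Theorem 3.3.** *Let $\varepsilon=1/N$ for an integer $N\ge3$, and let $B\ge B_0(N,d)$ be a multiple of $N$. Every lower semicontinuous loss satisfies*
$$
C_\rho:=\sup_{r\ge1}\frac{\mathcal E_B(\rho;\varepsilon,r)}r\ge c\min\bigl\{(\varepsilon d)^{1/4},\ \varepsilon\sqrt d\bigr\}.
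$$

*Proof.* We may assume $C_\rho\le d$. Replicating an $N$-tuple $x$ shows that its objective has a global minimiser. For tuples in $[-2,2]^d$, all minimisers are bounded in terms of $d$ alone. Choose a measurable minimiser $t(x)$ on $\{x_1=0\}$ [18, Theorem 14.37], and extend it equivariantly under translations.

**Step 1: An influential block.** Let $x_1,\dots,x_N$ be independent with density $f(y)=\prod_j\cos^2(\pi y_j/2)$ on $[-1,1]^d$. The score $S=-\nabla\log f$ satisfies $\mathbb E|S|^2=\pi^2d$. Differentiate
$$
\int t(x)\prod_if(x_i-u)\,dx=\mathbb E\,t+u
$$
at $u=0$ and take the trace. This gives $\sum_i\mathbb E\langle t,S(x_i)\rangle=d$.

After relabelling, the first term is at least $d/N$. By Cauchy–Schwarz, we can fix $x_1$ so that
$$
|\mathbb E[t\mid x_1]|\ge a:=\sqrt d/(\pi N).
$$
From now on only $x_2,\dots,x_N$ are random. The bounded vector $V=\frac1{N-1}\sum_{i\ge2}x_i-t(x)$ has $|\mathbb EV|\ge a$.

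**Step 2: Reducing the covariance.** Put $\kappa=a/\sqrt N$, and let $\theta$ maximise $\log\mathbb Ee^{\langle\theta,V\rangle}-\kappa|\theta|^2/2$. By Jensen's inequality the maximum is at least $a^2/(2\kappa)$. Tilt the law by $e^{\langle\theta,V\rangle}$. The first- and second-order conditions give
$$
\mathbb E_\theta V=\kappa\theta,\qquad\operatorname{Cov}_\theta V\preceq\kappa I .
$$
Write $\alpha=\kappa|\theta|$. The relative entropy $H$ of the tilted law satisfies
$$
0\le H=\alpha^2/\kappa-\log\mathbb Ee^{\langle\theta,V\rangle}\le(\alpha^2-a^2)/(2\kappa),
$$
so $\alpha\ge a$.

For a unit vector $u$, the variable $\langle u,x_i\rangle$ is $1$-sub-Gaussian, so $\mathbb Ee^{\langle u,x_i\rangle^2/4}\le\sqrt2$. The entropy inequality yields
$$
\frac1{N-1}\sum_{i\ge2}\mathbb E_\theta\langle u,x_i\rangle^2\le2+\frac{4H}{N-1}\le2+\frac{3\alpha^2}{\kappa N}.
$$

**Step 3: Pooling.** Draw $B/N$ independent packets $(x_i-t(x))_{i\le N}$ from the tilted law, and declare the first block of each packet bad. A uniformly chosen good block of a packet has mean $\mathbb E_\theta V$. Its covariance is $\operatorname{Cov}_\theta V$ plus the expected covariance within $(x_i)_{i\ge2}$.

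All blocks are bounded in terms of $d$. Hence, for $B\ge B_0(N,d)$, some draw has
$$
|\mu_G|\ge\alpha/2,\qquad\Sigma_G\preceq r^2I,\qquad r^2=\kappa+3+\frac{3\alpha^2}{\kappa N}.
$$
Lemma 3.1 with $U=\mathbb R^d$ gives $\alpha/2\le C_\rho r$. Therefore
$$
\frac1{4C_\rho^2}\le\frac{\kappa+3}{a^2}+\frac3{\kappa N}=4\pi\sqrt{\frac Nd}+\frac{3\pi^2N^2}d .\qquad∎
$$

### 3.3 Extremality of geometric median-of-means

The robustness constant of [1] is a supremum over all scales and all numbers of blocks. For this constant, Lemma 2.2(2) has the optimal order in $d$ among locally Lipschitz losses.

We use the theorem of Klartag and Lehec [12]: if the uniform law on a convex body $K\subset\mathbb R^d$ has covariance $I$, then $\operatorname{vol}(K)^{1/d}\ge c$.

**Theorem 3.4.** *Let $\varepsilon$ be rational and $\rho$ locally Lipschitz. If $\mathcal E_B(\rho;\varepsilon,r)\le C_\rho r$ for all $r>0$ and all $B$ with $\varepsilon B$ an integer, then $C_\rho\ge c\,\varepsilon^2\sqrt d$.*

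*Proof.* We may assume $C_\rho>0$ and $\rho(0)=0$.

**Step 1: A cone at the origin.** Place $B-k$ blocks at $0$ and $k$ blocks at any point $z$. Letting $r\downarrow0$ shows that $0$ is the unique minimiser. Taking $z=0$ gives $\rho>0$ away from $0$. Taking $z=y+t$ gives
$$
\rho(y+t)-\rho(y)\le\rho(-t)/\varepsilon\qquad\text{for all }y,t. \tag{3.1}
$$
In particular, $\rho$ is globally Lipschitz.

Let $K$ be the closed convex hull of the gradients of $\rho$, and let $h_K$ be its support function. Since $h_K\ge\rho$, the origin is interior to $K$. By compactness, there are finitely many points $y_i$ with $\max_i\langle\nabla\rho(y_i),t\rangle\ge\frac34h_K(t)$ for all $t$. Applying (3.1) at these points gives $r_0>0$ such that
$$
\rho(-t)\ge\tfrac\varepsilon2h_K(t)\qquad\text{for }|t|\le r_0. \tag{3.2}
$$

**Step 2: A law with small curvature.** Choose a positive definite $M$ such that the uniform law on $K'=MK$ has covariance $I$. Let $\sigma=r_0/(8C_\rho)$. Let $X$ be uniform on $\sigma K'$ plus independent noise with a smooth, compactly supported density, small enough that $\operatorname{Cov}X\preceq4\sigma^2I$.

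Put $\mu=\mathbb EX$ and $F(t)=\mathbb E\rho(X-t)$. Averaging $\rho$ over the noise gives a smooth function $\rho_*$ whose gradient lies in $K$. With $\nu$ the outer normal, the divergence theorem gives
$$
\operatorname{tr}(M\nabla^2F(t))=\frac1{\sigma\operatorname{vol}K'}\int_{\partial K'}\langle M\nabla\rho_*(\sigma u-t),\nu\rangle
\le\frac1{\sigma\operatorname{vol}K'}\int_{\partial K'}h_{K'}(\nu)=\frac d\sigma .
$$
Wherever $\nabla^2F\succeq0$, the arithmetic–geometric mean inequality then gives
$$
\det\nabla^2F\le\sigma^{-d}/\det M. \tag{3.3}
$$

**Step 3: The adversary can pin the minimiser.** For $g\in\frac{\varepsilon^2}4K$, let $s$ minimise $F(t)+\langle g,t\rangle$ over $U=\mathbb B(\mu,4C_\rho\sigma)$. Then $F(t)-F(s)\ge-\frac{\varepsilon^2}4h_K(t-s)$ on $U$. By (3.2), $s$ is the unique minimiser over $U$ of
$$
(1-\varepsilon)F(t)+\varepsilon\rho(s-t).
$$
Put the bad blocks at $s$, and take good blocks in the support of $X$ whose empirical laws converge to the law of $X$. The normalised objectives converge uniformly on $U$, and their global minimisers lie within $2C_\rho\sigma+o(1)$ of $\mu$. Hence $|s-\mu|\le2C_\rho\sigma$. So $s$ is interior to $U$, with $\nabla F(s)=-g$ and $\nabla^2F(s)\succeq0$.

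**Step 4: Volumes.** By Step 3, (3.3) and the area formula,
$$
(\varepsilon^2/4)^d\operatorname{vol}K\le(2C_\rho)^d\operatorname{vol}\mathbb B(0,1)/\det M .
$$
The result follows from $\operatorname{vol}(MK)^{1/d}\ge c$ and $\operatorname{vol}\mathbb B(0,1)^{1/d}\le C/\sqrt d$. ∎

## 4. The block-$L_p$ path and oracle equivalence

We now show that the obstructions above are confined to a null set. The idea is to write an entire proposed sample into the fine digits of $t$. Each residual can then be checked against one entry of the proposal. The difficulty is to force all residuals to refer to the same proposal, and to different entries of it.

### 4.1 A separation assumption

Put $h_j=2^{-j!}$ and
$$
\mathcal R=\{x\in\mathbb R:\operatorname{dist}(x,h_j\mathbb Z)\le2h_{j+1}\text{ for infinitely many }j\}.
$$
Since $\sum_jh_{j+1}/h_j<\infty$, the set $\mathcal R$ is Lebesgue null by Borel–Cantelli. By Liouville's theorem, it contains no irrational algebraic number. Let $v=(\sqrt2,\sqrt3,\sqrt5,\dots)\in\mathbb R^d$ list the square roots of the first $d$ primes.

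**Assumption 4.1 (Separation).** A set $G$ of blocks is *separated* if $\langle v,Z_b-Z_{b'}\rangle\notin\mathcal R$ for all distinct $b,b'\in G$.

This holds almost surely for independent blocks with densities. It also holds for any distinct blocks with rational coordinates. It passes to subsets and, unlike the separation condition of [1], places no restriction on the bad blocks.

**Lemma 4.2 (Agreement in the digits).** *Let $\Omega=\{0,1\}^{\mathbb N}$. There are sets $\Gamma_\eta(\omega,b)\subset\mathbb R$, for $\eta>0$, $\omega\in\Omega$ and $b\in\mathbb N$, with the following properties.*

1. *For every $\omega$ and all reals $x_1,\dots,x_B$, there is $s\in[-\eta,\eta]$ with $x_b-s\in\Gamma_\eta(\omega,b)$ for all $b\le B$.*
2. *If $x\in\Gamma_\eta(\omega,b)$, $x'\in\Gamma_{\eta'}(\omega',b')$ and $x-x'\notin\mathcal R$, then $\omega=\omega'$ and $b\ne b'$.*
3. *For fixed $\eta$ and $b$, the set $\{(\omega,x):x\in\Gamma_\eta(\omega,b)\}$ is closed.*

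*Proof.* **Step 1: Rows and columns.** Partition $\mathbb N$ into square arrays, the $\ell$-th having size $\ell\times\ell$. Fix a map $a:\mathbb N\to\mathbb N$ that takes every value infinitely often.

Define $Q(\omega,b)\subset\mathbb N$ as follows. From each array $\ell\ge b$, take row $b$ if $\omega_{a(\ell)}=0$, and column $b$ if $\omega_{a(\ell)}=1$.

For fixed $\omega$, the sets $Q(\omega,b)$ are infinite and pairwise disjoint. If $\omega\ne\omega'$, then in infinitely many arrays one of $Q(\omega,b)$ and $Q(\omega',b')$ takes a row while the other takes a column. Their intersection is therefore infinite.

Choose $j_0$ with $h_{j_0}\le\eta$, and set
$$
\Gamma_\eta(\omega,b)=\{x:\operatorname{dist}(x,h_j\mathbb Z)\le h_{j+1}\text{ for all }j\in Q(\omega,b)\text{ with }j\ge j_0\}.
$$
Whether $j\in Q(\omega,b)$ depends on one bit of $\omega$, which proves (3).

If $\omega\ne\omega'$ or $b=b'$, then $x$ and $x'$ are both within $h_{j+1}$ of $h_j\mathbb Z$ for infinitely many $j$. Then $x-x'\in\mathcal R$, which proves (2).

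**Step 2: Choosing the shift.** Put $\xi_j=x_b$ if $j\in Q(\omega,b)$ with $b\le B$, and $\xi_j=0$ otherwise. Disjointness makes this unambiguous.

Start from $I_{j_0}=[-h_{j_0},h_{j_0}]$. Given a closed interval $I_j$ of radius $h_j$, choose a point of $\xi_j+h_j\mathbb Z$ within $h_j/2$ of its centre. Let $I_{j+1}$ be the closed interval of radius $h_{j+1}$ about that point. Since $h_{j+1}\le h_j/2$, the intervals are nested, and their common point satisfies (1). ∎

### 4.2 Oracle equivalence

Call a map $T:(\mathbb R^d)^B\to\mathbb R^d$ an *aggregator* if it is invariant under permutations of the blocks and satisfies $T(Z_1+u,\dots,Z_B+u)=T(Z)+u$. Every minimiser set $\arg\min F_\rho$ has these two symmetries. No continuity of $T$ is assumed.

**Theorem 4.3 (Universality of block M-estimators).** *For every aggregator $T$ and every $\eta>0$, there is a closed set $A\subset\mathbb R^d$ such that every loss $\rho\ge0$ with zero set $A$ has the following properties.*

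1. *For every $Z$, the objective $F_\rho$ has a global minimiser within $\eta$ of $T(Z)$.*
2. *For every $Z$, every separated set $G$ and every global minimiser $\hat t$, there is a configuration $Z'$ with*
$$
\hat t=T(Z'),\qquad|Z'_b-Z_b|\le\eta\quad\text{for all }b\in G .
$$

The theorem covers the whole path $\rho=\operatorname{dist}(\cdot,A)^p$, $0<p\le1$, and its endpoint $\rho=\mathbf 1_{A^c}$. The loss can also be taken bounded, $C^\infty$ and $1$-Lipschitz, since every closed set is the zero set of such a nonnegative function.

*Proof.* **Step 1: Construction.** Let $\mathcal W$ be the closure of $\{W:T(W)=0\}$ in the compact metrisable space $(\mathbb R^d\cup\{\infty\})^B$. Every nonempty compact metric space is a continuous image of $\Omega$, so there is a continuous surjection $\pi:\Omega\to\mathcal W$.

Let $A$ be the set of $y\in\mathbb R^d$ for which some pair $(\omega,\beta)\in\Omega\times\{1,\dots,B\}$ satisfies
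$$
\langle v,y\rangle\in\Gamma_{\eta/2}(\omega,\beta),\qquad\pi(\omega)_\beta\in\mathbb B(y,\eta/2). \tag{4.1}
$$
We call such a pair a witness for $y$.

The set $A$ is closed. Indeed, suppose $y_n\in A$ and $y_n\to y$. Along a subsequence the witnesses converge, and their limit is a witness for $y$ by Lemma 4.2(3) and the continuity of $\pi$.

**Step 2: The minimum is always zero.** Given $Z$, put $W_b=Z_b-T(Z)$. Then $T(W)=0$, so $W=\pi(\omega)$ for some $\omega$. Apply Lemma 4.2(1) to the numbers $\langle v,W_b\rangle$ with tolerance $\eta/2$, and put
$$
t=T(Z)+sv/|v|^2 .
$$
Since $|v|\ge1$, the pair $(\omega,b)$ is a witness for $Z_b-t$ for every $b$. Thus $F_\rho(t)=0$, which proves (1).

**Step 3: Identifying the minimisers.** By Step 2, every global minimiser has $F_\rho(\hat t)=0$. So each residual $Z_b-\hat t$ has a witness $(\omega_b,\beta_b)$.

Differences of residuals do not depend on $\hat t$. Since $G$ is separated, Lemma 4.2(2) shows that the blocks in $G$ share a single $\omega$ and have distinct indices $\beta_b$.

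By the definition of $\mathcal W$, there is a configuration $W$ with $T(W)=0$ and $|W_{\beta_b}-\pi(\omega)_{\beta_b}|\le\eta/2$ for all $b\in G$. Permute $W$ so that its entry $\beta_b$ moves to position $b$ for each $b\in G$, and put $Z'_b=W_b+\hat t$ for all $b$. Then $T(Z')=\hat t$, and (4.1) gives $|Z'_b-Z_b|\le\eta$ on $G$. ∎

**Corollary 4.4 (The trimmed oracle is attained).** *For all $B,d,\varepsilon$ and $\eta>0$, there is a bounded smooth loss such that, whenever Assumption 2.1 holds for some $r$ with $G$ separated, every global minimiser satisfies*
$$
|\hat t-\mu_G|\le2(r+\eta)\sqrt{\frac\varepsilon{1-2\varepsilon}}+\eta .
$$

*Proof.* Apply Theorem 4.3 to $T_0$. Moving each good block by at most $\eta$ changes both $\mu_G$ and $\|\Sigma_G\|^{1/2}$ by at most $\eta$. Now apply Lemma 2.2(1) to $Z'$. ∎

By Theorems 3.2 and 3.3, no lower semicontinuous loss can give this guarantee in general without a condition on the good blocks.

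### 4.3 One loss for all sample sizes

The set $A$ depends on $B$. If all blocks are separated, one discontinuous loss can serve every $B$.

**Theorem 4.5.** *Let $T_B$ be aggregators and let $\eta_B>0$, for $B\ge1$. There is a single loss $\rho:\mathbb R^d\to[-1,0]$ such that, for every $B$ and every $Z$ whose blocks are all separated, global minimisers exist and all lie within $\eta_B$ of $T_B(Z)$.*

*Proof.* Assign distinct labels $\omega(W)\in\Omega$ to all configurations $W$, of all lengths $B$, with $T_B(W)=0$. Let $s(W)$ be the shift given by Lemma 4.2(1) for this label, the numbers $\langle v,W_b\rangle$ and tolerance $\eta_B$. Put
$$
A_B=\{W_b-s(W)v/|v|^2:\ T_B(W)=0,\ b\le B\}.
$$
Define $\rho(y)=-B^{-1/2}$ if $B$ is the least index with $y\in A_B$, and $\rho(y)=0$ if there is no such index.

Let $Z$ have length $B$. As in Step 2 above, some $t$ has $F_\rho(t)\le-\sqrt B$.

Now take any $t$ with $F_\rho(t)<0$, and represent each residual of negative loss using its least index. By Lemma 4.2(2), these residuals come from distinct entries of a single configuration $W$, say of length $B'$. Hence
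$$
F_\rho(t)\ge-\min(B,B')/\sqrt{B'}\ge-\sqrt B .
$$
Equality throughout forces $B'=B$ and forces every residual to come from $W$. In that case $T_B(Z)=t-s(W)v/|v|^2$. ∎

Stone [19] constructed aggregators on $\mathbb R$ that are asymptotically efficient for the centre of every symmetric density with finite Fisher information. Taking $\eta_B=1/B$, we obtain one fixed loss whose M-estimator is asymptotically efficient for all these densities simultaneously.

## 5. Probabilistic deviation bounds under heavy tails

In this section the loss is applied directly to the observations, so $B=n$.

### 5.1 A sub-Gaussian M-estimator

**Theorem 5.1.** *Fix $d$, $\eta>0$, $\delta\in(0,1)$ and an integer $k\ge0$ with $J:=\lceil\max\{8k,128\log(8/\delta)\}\rceil\le n$. There is a bounded, smooth, $1$-Lipschitz loss, depending only on $(n,d,J,\eta)$, with the following property.*

*Let $X_1,\dots,X_n$ be i.i.d. from any law with a density, mean $\mu$ and covariance $\Sigma$. With probability at least $1-\delta$, after any replacement of at most $k$ observations, every global minimiser satisfies*
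$$
|\hat t-\mu|\le C\left(\sqrt{\frac{\operatorname{tr}\Sigma}n}+\sqrt{\frac{\|\Sigma\|\,(k+\log(8/\delta))}n}\right)+2\eta .
$$

*Proof.* **Step 1: The aggregator.** We symmetrise the estimator of Lugosi and Mendelson [21]. Put $m=\lfloor n/J\rfloor$. For a unit vector $u$, let $M_u$ be the median of $\langle u,\bar X_S\rangle$ over all subsets $S$ of size $m$, where $\bar X_S$ is the subset mean. Let $T$ be the lexicographically least minimiser of $\sup_u|M_u-\langle u,t\rangle|$. Take the loss given by Theorem 4.3.

**Step 2: Concentration.** Put
$$
R=128\sqrt{\operatorname{tr}\Sigma/(mJ)}+12\sqrt{\|\Sigma\|/m},\qquad\phi(x)=\min\{1,(2|x|/R-1)_+\}.
$$
For $J$ fixed disjoint subsets $S_j$ of size $m$, Chebyshev's inequality, symmetrisation and contraction give
$$
\mathbb E\sup_u\frac1J\sum_j\phi(\langle u,\bar X_{S_j}-\mu\rangle)\le\frac{4\|\Sigma\|}{mR^2}+\frac4R\sqrt{\frac{\operatorname{tr}\Sigma}{mJ}}\le\frac1{16}.
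$$
By bounded differences, the supremum exceeds $1/8$ with probability at most $e^{-J/128}\le\delta/8$.

By Markov's inequality, with probability at least $1-\delta$, it exceeds $1/8$ for at most one eighth of the permutations of the sample. Averaging over permutations then shows that, for every $u$, at most one quarter of all subsets of size $m$ have $|\langle u,\bar X_S-\mu\rangle|>R$.

**Step 3: Transfer.** The clean sample is almost surely separated. By Theorem 4.3, $\hat t=T(X')$ for some $X'$ within $\eta$ of the clean sample in all but $k$ positions. Those positions meet at most a fraction $km/n\le1/8$ of the subsets.

Hence $|M_u(X')-\langle u,\mu\rangle|\le R+\eta$ for every $u$, and so $|T(X')-\mu|\le2(R+\eta)$. ∎

For nondegenerate Gaussian data, take $m=1$ instead and put $\zeta=k/n+\sqrt{(d+\log(1/\delta))/n}$. If $\zeta\le c$, the Vapnik–Chervonenkis inequality for half-spaces gives $|M_u(X')-\langle u,\mu\rangle|\le C\|\Sigma\|^{1/2}\zeta+\eta$ for all $u$, with probability at least $1-\delta$. Thus a smooth location M-estimator attains the minimax rate under contamination [20], up to $2\eta$.

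### 5.2 The density assumption cannot be dropped

**Theorem 5.2.** *Let $d\ge25$ and $5d\log(n+1)\le\log(1/\delta)\le nd^{-3/2}$. For every lower semicontinuous loss there is a finitely supported law with covariance at most $2I$ for which the following holds. With probability greater than $\delta$, the objective of an uncontaminated sample either has no minimiser or has one with*
$$
|\hat t-\mu|\ge c\,\frac{d^{1/4}}{\sqrt{\log d}}\sqrt{\frac{\log(1/\delta)}n}.
$$

*Proof.* Put $k=\lfloor\log(1/\delta)/(4\log d)\rfloor$ and $\varepsilon=k/n$. The hypotheses of Theorem 3.2 hold, and we use the notation of its proof. Suppose that, for every finitely supported law with covariance at most $2I$, minimisers exist and lie within $\tau/4$ of the mean with probability at least $1-\delta$.

The proof of Theorem 3.2 uses its error hypothesis only on the configurations of Steps 1–3. Each of these has at most $2d+1$ distinct values. For Steps 1 and 3, let $P$ be the empirical law of the configuration. For Step 2, let $P$ give mass $q=\varepsilon/d^2$ to $z-t_z$, and the remaining mass to the empirical law of the good blocks.

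In the latter case $|z-t_z|\le NL$. So the mean of $P$ is within $2qNL\le\tau/4$ of $\mu_G$, and its covariance is at most $(1+qN^2L^2)I\preceq2I$.

In every case, the empirical law of the configuration has relative entropy at most $2\varepsilon\log d$ with respect to $P$. By the method of types, an i.i.d. sample from $P$ is a permutation of the configuration with probability at least
$$
(n+1)^{-(2d+1)}d^{-2k}>\delta .
$$
Hence each of these configurations has minimisers, all within $\tau/2$ of $\mu_G$. This contradicts the proof of Theorem 3.2. Finally, $\tau/4\ge d^{1/4}\sqrt{k/n}/64$, which gives the stated bound. ∎

In this range the sub-Gaussian rate is of order $\sqrt{\log(1/\delta)/n}$, so no lower semicontinuous loss attains it for all laws. Yet by Theorem 5.1, adding arbitrarily small continuous noise to the observations is enough for a smooth loss to attain it.

## 6. Conclusion

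Nonconvex losses do provide a route to the trimmed oracle, and to every other aggregator. The route requires the good blocks to avoid a null set and requires nothing of the corrupted blocks. On worst-case good blocks it is closed: Huber's loss is optimal up to a constant at small contamination levels, and geometric MoM has the optimal order among locally Lipschitz losses at a fixed level.

The universal losses are existence results. They use arbitrarily fine digits of the data, and we claim neither numerical stability nor a benign landscape. They show that additivity, boundedness and smoothness alone impose no statistical limitation on continuous data at a given sample size. Any lower bound for M-estimators in that setting must use further structure.

Two questions remain. For non-Lipschitz losses at a fixed contamination level, we have only placed the optimal worst-case constant between $d^{1/4}$ and $\sqrt d$. We also do not know how few digits of precision suffice for a loss to reach the oracle.
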